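# Heavy-ball momentum provably accelerates distributed stochastic gradient tracking: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun et al. (2021) added heavy-ball momentum to the distributed variance-reduced method GT-SAGA. They proved linear convergence for very small step-sizes and momenta, and left open whether the momentum accelerates the method. We prove that it does, for the same algorithm and the same assumptions on the costs. Let $Q$ be the condition number, $P$ the largest local sample size, and $\delta$ the spectral gap. With symmetric positive semidefinite weights, which every connected undirected network admits, the complexity of the tuned algorithm is $O(P+1/\delta+Q/\sqrt\delta+(PQ)^{2/3})$. For every fixed number $m\ge2$ of nodes, no constant step-size and momentum achieve a smaller order in the worst case, whereas GT-SAGA has complexity $\Omega(P+Q/\delta+Q\sqrt P)$. We also obtain an explicit rate for every momentum parameter in $[0,1)$ and a further speedup as $m$ grows.

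**Key words:** Distributed optimization; Gradient tracking; Variance reduction; Heavy-ball momentum; Lower bound

## 1 Introduction

In many learning, estimation, and control tasks, the data are held by $m$ nodes that communicate only with their neighbors. The nodes must jointly solve

$$\mathrm{P0}:\quad \min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),$$

where the private cost $f_i$ is an average of $p_i$ components, with $p\le p_i\le P$. We study the case in which the components are $L$-smooth and only $f$ is required to be $\mu$-strongly convex. Put $Q=L/\mu$, and let $\delta$ be the spectral gap of the weight matrix. A method whose mean-square error decays like $(1-\rho)^k$ is said to have *complexity* $1/\rho$.

### 1.1 Literature review

Gradient tracking gives exact linear convergence with a constant step-size (Nedić et al., 2017). Koloskova et al. (2021) sharpened its dependence on the network. GT-SAGA combines it with the SAGA estimator (Defazio et al., 2014), so that each node evaluates one component gradient per iteration. Xin et al. (2020) proved the complexity

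$$O\big(P+(P/p)\,Q^2/\delta^2\big).$$

For a variant with $p=P$, Xin et al. (2022) worked under the weaker Polyak–Łojasiewicz condition. For $\delta\le1/2$, their bound is

$$O\big(P+P^{2/3}Q^{4/3}/m^{1/3}+Q^{5/4}/\delta+mQ/\delta^3\big).$$

Polyak's (1964) heavy-ball momentum speeds up distributed averaging (Liu and Morse, 2011). It was added to gradient tracking by Xin and Khan (2020), and to GT-SAGA by Sun et al. (2021), the work closest to ours. Their Theorem 1 gives linear convergence, without an explicit rate, for a step-size $\alpha=O(p\delta^2/(PQL))$ and a momentum $\beta=O(p\delta^2/(PQ))$. Their Remark 2 poses a proof of acceleration as an open problem. For a single smooth strongly convex function, constant heavy-ball momentum gains only a constant factor in the worst case (Goujaud et al., 2025; Hernanz, 2026).

Other algorithms attain a $\sqrt Q$ dependence under stronger assumptions or with more work per iteration. Those of Li H et al. (2022) need convex components. Mudag (Ye et al., 2023) uses full local gradients and inner communication loops. PMGT-KatyushaX (Liu and Low, 2024), built on Allen-Zhu (2018), uses periodic full gradients and inner communication loops. It needs $O((P+P^{3/4}\sqrt Q)\log(1/\epsilon))$ component gradients per node.

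### 1.2 Motivations and contributions

Any polynomial gain from heavy-ball momentum has to come from its interaction with the network and with the sampling noise. We quantify both effects.

1. Theorem 1 gives an explicit rate for the algorithm of Sun et al. (2021). It covers their parameter range up to an absolute constant and removes the imbalance factor $P/p$. For symmetric positive semidefinite weights, it allows every $\beta\in[0,1)$.

2. With such weights and $\beta$ close to one, the complexity is $O(T)$ (Corollary 1), where
$$T=P+\frac1\delta+\frac{Q}{\sqrt\delta}+\Big(\frac{P^2Q^2}{m}\Big)^{1/3}+\Big(\frac{P^2Q^4}{\delta}\Big)^{1/5}\le 2T_0,\qquad T_0=P+\frac1\delta+\frac Q{\sqrt\delta}+(PQ)^{2/3}.\tag{1}$$
This improves both GT-SAGA bounds above. To our knowledge, it is the best guarantee under these assumptions for a method that uses one component gradient and one neighbor exchange per iteration.

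3. Theorem 2 shows that the first four terms of $T$ are necessary for every choice of $(\alpha,\beta)$. Hence the optimal complexity of the algorithm is $\Theta(T_0)$ for each fixed $m\ge2$. The theorem also shows that any $\beta\le1/2$ forces complexity $\Omega(P+Q/\delta+Q\sqrt{P/m})$. Momentum therefore gives a polynomial speedup over optimally tuned GT-SAGA.

We write $|\cdot|$ for the Euclidean norm and $\mathrm j$ for the imaginary unit. For a stacked vector $x=(x^1,\dots,x^m)$, let $\bar x=\frac1m\sum_i x^i$, $x^\perp=x-\mathbf 1\otimes\bar x$, and $\|x\|^2=\frac1m\sum_i|x^i|^2=|\bar x|^2+\|x^\perp\|^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

## 2 Problem formulation and algorithm development

### 2.1 Distributed optimization problem

Write $f_i=\frac1{p_i}\sum_{h=1}^{p_i}f_i^h$, and let $P$ be an integer with $P\ge\max_i p_i$. We adopt the assumptions of Sun et al. (2021).

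**Assumption 1** The function $f$ is $\mu$-strongly convex. Its minimizer is denoted by $x^*$.

**Assumption 2** Every $f_i^h$ has an $L$-Lipschitz gradient.

**Assumption 3** The weight matrix $W$ of the undirected network is doubly stochastic, and the spectral norm $\sigma$ of $W-\mathbf 1\mathbf 1^{\mathrm T}/m$ is less than one. We set $\delta=1-\sigma$.

**Remark 1** Neither $f_i$ nor $f_i^h$ need be convex. If $W$ satisfies Assumption 3, then $(2I_m+W+W^{\mathrm T})/4$ is doubly stochastic, symmetric, and positive semidefinite. It uses the same edges and has gap at least $\delta/2$.

### 2.2 Algorithm development

The starting points $x_{-1},x_0$ are arbitrary, and $v_0^{i,h}=x_0^i$. At iteration $k\ge0$, each node $i$ independently draws a uniform index $t\in\{1,\dots,p_i\}$ and forms

$$g_k^i=\nabla f_i^{t}(x_k^i)-\nabla f_i^{t}(v_k^{i,t})+\frac1{p_i}\sum_{h=1}^{p_i}\nabla f_i^h(v_k^{i,h}).$$

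It then sets $v_{k+1}^{i,t}=x_k^i$ and keeps its other table entries. With $y_0=g_0$ and $W$ acting blockwise, the algorithm of Sun et al. (2021) is

$$x_{k+1}=Wx_k-\alpha y_k+\beta(x_k-x_{k-1}),\qquad y_{k+1}=Wy_k+g_{k+1}-g_k.\tag{2}$$

The choice $\beta=0$ is GT-SAGA. Throughout, $\alpha>0$ and

$$\gamma=1-\beta,\quad a=\alpha\mu,\quad b=\alpha L,\quad \nu=1/P,\quad q=1-\nu,\quad \theta=\min\{\gamma,a/\gamma\},\quad \lambda=\max\{\nu,\theta\}.$$

We treat two settings together, each with its own network parameter $\psi$:

- **(S)** $W$ is symmetric positive semidefinite, $0\le\beta<1$, and $\psi=\delta\min\{\gamma,\delta\}$.
- **(G)** $W$ is any matrix satisfying Assumption 3, $0\le\beta\le\delta/8$, and $\psi=\delta^4$.

## 3 Convergence analysis of the algorithm

The proof is a small-gain argument in exponentially weighted norms, as in Nedić et al. (2017). Two features make it sharp. The SAGA table is compared with a moving average of the iterates instead of with $x^*$. The consensus error is estimated in the frequency domain, in the spirit of Lessard et al. (2016).

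### 3.1 Preliminaries

In this section, Assumptions 1–3 and one of (S), (G) hold. Translate so that $x^*=0$, and set

$$\rho=\tfrac1{16}\min\{\theta,\delta,\nu\},\qquad R^2=\|x_0\|^2+\|x_{-1}\|^2+L^{-2}\|\nabla F(0)\|^2,\tag{3}$$

where $\nabla F(x)=(\nabla f_i(x^i))_{i=1}^m$. The lemmas and Proposition 1 also assume $b\le\gamma/4$.

Let $\mathbb E_k$ denote expectation given the draws made before iteration $k$. Fix a horizon $K$ and define

$$\Sigma_\rho(u)=\sum_{k=0}^K(1-\rho)^{-k}\,\mathbb E u_k,\qquad \|u\|_\rho=\Sigma_\rho(\|u\|^2)^{1/2},$$

with $|\cdot|$ in place of $\|\cdot\|$ for sequences in $\mathbb R^n$. These sums are finite. For nonnegative sequences, telescoping gives

$$\mathbb EZ_{k+1}\le\mathbb E[(1-\rho)Z_k-u_k+u'_k]\ \ \forall k\ge0\quad\Longrightarrow\quad\Sigma_\rho(u)\le \mathbb EZ_0+\Sigma_\rho(u').\tag{4}$$

The letter $\mathcal I$ stands for any quantity bounded by $\rho^{-C}R$ with $C$ an absolute constant. The numbers $\gamma,\delta,\nu,\theta,\lambda,\psi,a,b$ all lie in $[\rho^4,1]$, so fixed powers of them can be absorbed into $\mathcal I$.

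Finally, put

$$H=\alpha(f-f(0)),\quad H_k=H(\bar x_k),\quad s_k=\bar x_k-\bar x_{k-1},\quad \xi_k=\alpha(g_k-\nabla F(x_k)).$$

The function $H$ is nonnegative, $a$-strongly convex, and $b$-smooth.

**Lemma 1** Let $e_k=\frac\alpha m\sum_i(\nabla f_i(x_k^i)-\nabla f_i(\bar x_k))$. Then

$$s_{k+1}=\beta s_k-\nabla H(\bar x_k)-e_k-\bar\xi_k,\qquad |e_k|\le b\|x_k^\perp\|,\tag{5}$$

$$\mathbb E_k\xi_k=0,\qquad \mathbb E_k|\bar\xi_k|^2=\frac1m\mathbb E_k\|\xi_k\|^2,\qquad \mathbb E_k|\xi_k^i|^2\le\frac{b^2}{p_i}\sum_h|x_k^i-v_k^{i,h}|^2.\tag{6}$$

**Proof** Averaging (2) gives $\bar y_k=\bar g_k$ and the recursion in (5). The estimators are conditionally unbiased and independent across nodes. The two inequalities follow from Assumption 2 and the fact that a variance is at most a second moment. ∎

**Lemma 2** For $\eta\in[0,1]$, define $\hat x_0=0$, $d_k=\bar x_k-\hat x_k$, and $\hat x_{k+1}=\hat x_k+\eta d_k$. Then $M_k^\eta=|\gamma d_k+\beta s_k|^2-|s_k|^2$ satisfies

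$$\mathbb E_kM^\eta_{k+1}=(1-\eta)\Big[M^\eta_k-\gamma^2\eta|d_k|^2+(1-\beta^2)|s_k|^2-2\gamma\langle d_k,\nabla H(\bar x_k)+e_k\rangle\Big].\tag{7}$$

**Proof** Since $d_{k+1}=(1-\eta)d_k+s_{k+1}$ and $\gamma+\beta=1$,
$$M_{k+1}^\eta=\gamma^2(1-\eta)^2|d_k|^2+2\gamma(1-\eta)\langle d_k,s_{k+1}\rangle.$$
Substitute (5) and use $\gamma^2|d_k|^2+2\gamma\beta\langle d_k,s_k\rangle=M_k^\eta+(1-\beta^2)|s_k|^2$. ∎

In the rest of this section, $\hat x_k$ and $d_k$ refer to $\eta=\nu$ if $\nu\ge\theta$, and to $\eta=0$ otherwise.

### 3.2 Auxiliary results

We bound in turn the state difference $s$ and the optimality gap, the deviation $d$, the sampling noise $\xi$, and the consensus error $x^\perp$.

**Lemma 3** We have

$$\|s\|_\rho\lesssim\frac{\|e\|_\rho}\gamma+\frac{\|\bar\xi\|_\rho}{\sqrt\gamma}+\mathcal I,\tag{8}$$

$$\gamma^2\theta\|\bar x\|_\rho^2\le2\gamma\Sigma_\rho(H)\lesssim\frac{\|e\|_\rho^2}\theta+\|\bar\xi\|_\rho^2+\mathcal I^2.\tag{9}$$

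**Proof** Taking the inner product of (5) with $s_{k+1}+\beta s_k$ gives

$$\mathbb E_k|s_{k+1}|^2=\beta^2|s_k|^2-\mathbb E_k\langle\nabla H(\bar x_k)+e_k,s_{k+1}+\beta s_k\rangle+\mathbb E_k|\bar\xi_k|^2.$$

Smoothness with $b\le\gamma/4$, convexity, and Young's inequality give

$$H_{k+1}-H_k+\beta(H_k-H_{k-1})\le\langle\nabla H(\bar x_k),s_{k+1}+\beta s_k\rangle+\tfrac\gamma8|s_{k+1}|^2,$$

$$|e_k|(|s_{k+1}|+|s_k|)\le\tfrac\gamma8|s_{k+1}|^2+\tfrac\gamma4|s_k|^2+\tfrac3\gamma|e_k|^2.$$

Thus $U_k=(1-\gamma/4)|s_k|^2+H_k+\beta H_{k-1}$ satisfies

$$\mathbb E_kU_{k+1}\le U_k-\tfrac\gamma2|s_k|^2+\tfrac3\gamma|e_k|^2+\mathbb E_k|\bar\xi_k|^2.\tag{10}$$

Apply (7) with $\eta=0$, using $\langle\bar x_k,\nabla H(\bar x_k)\rangle\ge H_k+\frac a2|\bar x_k|^2$ and $2|\bar x_k||e_k|\le a|\bar x_k|^2+|e_k|^2/a$. Since $a\ge\gamma\theta$, this yields

$$\mathbb E_kM^0_{k+1}\le M_k^0+2\gamma|s_k|^2-2\gamma H_k+|e_k|^2/\theta.\tag{11}$$

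Strong convexity gives $H_k\ge\gamma\theta|\bar x_k|^2/2$. This proves the first inequality in (9), and also

$$-|s_k|^2\le M_k^0\le|s_k|^2+4\gamma H_k/\theta.\tag{12}$$

Let $V_k=U_k+\frac\theta{8\gamma}M_k^0$. Smoothness and $|\nabla H|^2\le2bH$ give $H_{k-1}\le2H_k+b|s_k|^2$. Hence
$$\tfrac12|s_k|^2\le V_k\le2|s_k|^2+4H_k,\qquad \rho V_k\le\tfrac\gamma8|s_k|^2+\tfrac\theta4H_k.$$
Combining this with (10) and (11), we obtain

$$\mathbb E_kV_{k+1}\le(1-\rho)V_k-\tfrac\gamma8|s_k|^2+\tfrac4\gamma|e_k|^2+\mathbb E_k|\bar\xi_k|^2.\tag{13}$$

Now (4) gives (8).

By (12), $\rho M_k^0\le\gamma|s_k|^2+\gamma H_k$. Therefore $Z_k=24V_k+M_k^0\ge0$ satisfies

$$\mathbb E_kZ_{k+1}\le(1-\rho)Z_k-\gamma H_k+97|e_k|^2/\theta+24\,\mathbb E_k|\bar\xi_k|^2,$$

and (4) gives the rest of (9). ∎

The last case of the next proof tests the gradient against a moving average, a device that goes back to Zames and Falb (1968).

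**Lemma 4** We have

$$\|d\|_\rho\lesssim\frac{\|e\|_\rho}{\gamma\lambda}+\frac{\|\bar\xi\|_\rho}{\sqrt{\gamma\lambda(\lambda+\gamma)}}+\mathcal I.$$

**Proof** If $\nu<\theta$, then $d=\bar x$ and $\lambda=\theta\le\gamma$, so the claim follows from (9).

If $\nu\ge\gamma$, then $\lambda=\nu$ and $d_{k+1}=qd_k+s_{k+1}$. Since $q/\sqrt{1-\rho}\le1-\nu/2$, the triangle inequality gives $\|d\|_\rho\le2\|s\|_\rho/\nu+\mathcal I$. Apply (8).

Suppose finally that $\theta\le\nu<\gamma$. Then $\lambda=\nu$ and $P\ge2$, so $q\ge1/2$. By convexity, $\hat H_k=H(\hat x_k)$ satisfies

$$\hat H_{k+1}-\hat H_k\le\nu(H_k-\hat H_k)\le\nu\langle\nabla H(\bar x_k),d_k\rangle.\tag{14}$$

The first inequality, $\hat H_0=0$, and (4) give $\Sigma_\rho(\hat H)\le2\Sigma_\rho(H)$.

Set $Z_k=24V_k+M_k^\nu+(2q\gamma/\nu)\hat H_k\ge0$. Because $M_k^\nu\ge-|s_k|^2$, we have $qM_k^\nu\le(1-\rho)M_k^\nu+\gamma|s_k|^2$. Also, $2\gamma|d_k||e_k|\le\gamma^2\nu|d_k|^2/2+2|e_k|^2/\nu$. When (7), (13), and (14) are combined, the gradient terms cancel and

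$$\mathbb E_kZ_{k+1}\le(1-\rho)Z_k-\frac{\gamma^2\nu}4|d_k|^2+\frac{98}\nu|e_k|^2+24\,\mathbb E_k|\bar\xi_k|^2+\frac{2\gamma\rho}\nu\hat H_k.$$

Apply (4), and bound the last term by (9) using $\rho\le\min\{\theta,\nu\}$. The result is $\gamma^2\nu\|d\|_\rho^2\lesssim\|e\|_\rho^2/\nu+\|\bar\xi\|_\rho^2+\mathcal I^2$, as required. ∎

The following table estimate adapts those of Reddi et al. (2016) and Xin et al. (2022) to the reference point $\hat x_k$.

**Lemma 5** We have $\|\xi\|_\rho\lesssim b(\|x^\perp\|_\rho+\|d\|_\rho)+\mathcal I$.

**Proof** Fix $i,h$, and put $\nu_i=1/p_i\ge\nu$ and $u_k=\mathbb E|v_k^{i,h}-\hat x_k|^2$. The entry is refreshed with probability $\nu_i$, and $|\hat x_{k+1}-\hat x_k|\le\nu_i|d_k|$. Young's inequality gives

$$\begin{aligned}u_{k+1}&\le(1+\tfrac{\nu_i}2)\big[(1-\nu_i)u_k+\nu_i\mathbb E|x_k^i-\hat x_k|^2\big]+(1+\tfrac2{\nu_i})\nu_i^2\,\mathbb E|d_k|^2\\&\le(1-\rho)u_k-\tfrac{\nu_i}4u_k+3\nu_i\,\mathbb E\big[|x_k^i-\hat x_k|^2+|d_k|^2\big].\end{aligned}$$

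By (4), $\Sigma_\rho(u)\lesssim P|x_0^i|^2+\|x^i-\hat x\|_\rho^2+\|d\|_\rho^2$. The same bound follows for $\|x^i-v^{i,h}\|_\rho^2$. Average over $h$ and $i$, and use (6) and $\frac1m\sum_i|x_k^i-\hat x_k|^2=\|x_k^\perp\|^2+|d_k|^2$. ∎

**Lemma 6** We have

$$\|x^\perp\|_\rho\lesssim\frac b\psi\|s\|_\rho+\frac b{\sqrt{\gamma\psi}}\|x^\perp\|_\rho+\frac{\|\xi\|_\rho}{\sqrt\psi}+\mathcal I.$$

**Proof** Write $\alpha g_k=G_k+G_k'+\xi_k$, where $G_k=\alpha\nabla F(\mathbf 1\otimes\bar x_k)$. Then $\|G_k'\|\le b\|x_k^\perp\|$. The increment sequence $\dot G=(G_0,G_1-G_0,\dots)$ satisfies $\|\dot G\|_\rho\le b\|s\|_\rho+\mathcal I$.

*Setting (G).* By (2),
$$\|y_{k+1}^\perp\|\le\sigma\|y_k^\perp\|+\|g_{k+1}-g_k\|,\qquad \|x_{k+1}^\perp\|\le(\sigma+\beta)\|x_k^\perp\|+\beta\|x_{k-1}^\perp\|+\alpha\|y_k^\perp\|.$$
Since $(\sigma+2\beta)/(1-\rho)\le1-\delta/2$, the triangle inequality gives
$$\|x^\perp\|_\rho\lesssim\frac\alpha\delta\|y^\perp\|_\rho+\mathcal I\lesssim\frac{b\|s\|_\rho+b\|x^\perp\|_\rho+\|\xi\|_\rho}{\delta^2}+\mathcal I.$$
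This implies the claim with $\psi=\delta^4$.

*Setting (S).* Project (2) onto an eigenvector of $W$ orthogonal to $\mathbf 1$, with eigenvalue $w=1-\Delta$, where $\Delta\in[\delta,1]$. Let
$$B(z)=(z-1)(z-\beta)+\Delta z=z^2-(w+\beta)z+\beta.$$
The transforms $\tilde u=\sum_{k\ge0}u_kz^{-k}$ of the projected sequences satisfy, as formal series,

$$\tilde x=\frac{z(zx_0-\beta x_{-1})}{B(z)}-\frac{z^2}{(z-w)B(z)}\tilde{\dot G}-\frac{z(z-1)}{(z-w)B(z)}(\tilde G'+\tilde\xi).\tag{15}$$

Put $r=\sqrt{1-\rho}$, so that $1-r\le\Delta/16$. We have
$$r-w\ge\Delta/2,\qquad B(r)\ge\Delta/2,\qquad B(-r)\ge r^2,\qquad r^2-\beta\ge\gamma/2.$$
Hence all poles in (15) lie in $|z|<r$. The variance formula for a second-order autoregression gives

$$\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathrm d\omega}{|B(re^{\mathrm j\omega})|^2}=\frac{r^2+\beta}{(r^2-\beta)B(r)B(-r)}\lesssim\frac1{\gamma\Delta}\le\frac1\psi.\tag{16}$$

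Let $z=re^{\mathrm j\omega}$ with $|\omega|\le\pi$, and let $u=|z-1|$. Then $|z-w|\ge\Delta/2$, and so $u\le3|z-w|$. We claim that

$$|B(z)|\gtrsim\sqrt{\gamma\psi},\qquad |z-w|\,|B(z)|\gtrsim\psi.\tag{17}$$

If $u(u+\gamma)\le\Delta/2$, then $|B(z)|\ge r\Delta-\Delta/2\ge\Delta/4$, which gives (17).

Otherwise, $u\ge\frac14\min\{\sqrt\Delta,\Delta/\gamma\}\ge\Delta/4$. Since $u\le|\omega|+1-r$, it follows that $|\omega|\ge u/2$. Now
$$B(z)/z=(r+\beta/r)\cos\omega-w-\beta+\mathrm j(r-\beta/r)\sin\omega.$$
The imaginary part has modulus at least $\gamma|\sin\omega|/2$. For $|\omega|>\pi/2$, the real part has modulus at least $r|\cos\omega|$, because $w\ge0$. Thus $|B(z)|\gtrsim\gamma u$, and
$$|B(z)|\gtrsim\min\{\gamma\sqrt\Delta,\Delta\},\qquad |z-w||B(z)|\gtrsim\gamma u^2\gtrsim\min\{\gamma\Delta,\Delta^2\}.$$
This proves (17).

The filters in (15) are causal, so their inputs may be set to zero after time $K$. By Parseval's identity on $|z|=r$ and (17), the gains from $\dot G$ and $G'$ are $O(1/\psi)$ and $O(1/\sqrt{\gamma\psi})$. The initial term contributes $\mathcal I$.

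The $\xi_k$ are martingale differences and hence mutually orthogonal. Their squared gain is therefore at most the mean square of their filter on the circle, which is $O(1/\psi)$ by (16) and $u\le3|z-w|$. Summing squares over an orthonormal eigenbasis proves the lemma. ∎

### 3.3 Main results

Inserting $\|e\|_\rho\le b\|x^\perp\|_\rho$ and $\|\bar\xi\|_\rho=\|\xi\|_\rho/\sqrt m$ into Lemmas 3–6 gives the following system.

**Proposition 1** The vector $J=(\|s\|_\rho,\|d\|_\rho,\|x^\perp\|_\rho,\|\xi\|_\rho)^{\mathrm T}$ satisfies, entry by entry,

$$J\lesssim\begin{bmatrix}0&0&b/\gamma&1/\sqrt\gamma\\0&0&b/(\gamma\lambda)&1/\sqrt{m\gamma\lambda(\lambda+\gamma)}\\ b/\psi&0&b/\sqrt{\gamma\psi}&1/\sqrt\psi\\0&b&b&0\end{bmatrix}J+\mathcal I\,\mathbf 1.$$

**Theorem 1** There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let Assumptions 1–3 and one of (S), (G) hold. If

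$$\alpha^2L^2\le c\,\gamma\min\big\{\psi,\ \lambda\sqrt\psi,\ m\lambda(\lambda+\gamma)\big\},\tag{18}$$

then for all $k\ge0$, with $R$ as in (3),

$$\frac1m\sum_{i=1}^m\mathbb E|x_k^i-x^*|^2\le\rho^{-C}R^2(1-\rho)^k,\qquad \rho=\frac1{16}\min\Big\{1-\beta,\ \frac{\alpha\mu}{1-\beta},\ \delta,\ \frac1P\Big\}.$$

**Proof** Since $\psi\le2\gamma$, taking $c\le1/32$ ensures $b\le\gamma/4$. Write $X=\|x^\perp\|_\rho$ and $N=\|\xi\|_\rho$. Substituting the first row of Proposition 1 into the third gives

$$X\lesssim\Big(\frac{b^2}{\gamma\psi}+\frac b{\sqrt{\gamma\psi}}\Big)X+\Big(1+\frac b{\sqrt{\gamma\psi}}\Big)\frac N{\sqrt\psi}+\mathcal I.$$

By (18), the coefficient of $X$ is at most $2\sqrt c$. For small $c$, we conclude that $X\lesssim N/\sqrt\psi+\mathcal I$. The second and fourth rows then give

$$N\lesssim\Big(\frac b{\sqrt\psi}+\frac{b^2}{\gamma\lambda\sqrt\psi}+\frac b{\sqrt{m\gamma\lambda(\lambda+\gamma)}}\Big)N+\mathcal I.$$

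This coefficient is at most $3\sqrt c$. For small $c$, both $N$ and $X$ are thus bounded by $\mathcal I$, and so is $\|\bar x\|_\rho$ by (9). Consequently $(1-\rho)^{-K}\mathbb E\|x_K\|^2\le\mathcal I^2$, and $K$ was arbitrary. ∎

**Corollary 1** In setting (S), let $T$ be as in (1) and choose

$$\beta=1-\sqrt c/T,\qquad \alpha=(1-\beta)^2/\mu.$$

Then Theorem 1 holds with $\rho=\sqrt c/(16T)$. For $0<\epsilon\le R^2$, the mean-square error is at most $\epsilon$ after $O(T\log(TR^2/\epsilon))$ iterations. Moreover, $T\le2T_0$.

**Proof** Here $\theta=\gamma\le\min\{\delta,\nu\}$, so $\lambda=\nu$, $\psi=\gamma\delta$, and $b=Q\gamma^2$. Condition (18) follows from

$$\gamma^2\le\frac{c\delta}{Q^2},\qquad\gamma^{5/2}\le\frac{c\sqrt\delta}{PQ^2},\qquad\gamma^3\le\frac{cm}{P^2Q^2}.$$

These hold because of the third, fifth, and fourth terms of $T$, respectively. The fifth term equals $((PQ)^{2/3})^{3/5}(Q/\sqrt\delta)^{2/5}$, which is at most $T_0$. ∎

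**Remark 2** In setting (G), condition (18) holds whenever $\alpha\le c'\delta^2/(QL)$ for a small absolute constant $c'$, because then $\lambda\ge a$ and $b^2\le c'a\delta^2$. The momenta allowed by Sun et al. (2021) are below $\delta/8$. Theorem 1 therefore covers their range up to an absolute constant, without the factor $p/P$. In setting (S), taking $\beta=0$ and $b=\sqrt c\min\{\delta,\sqrt{\delta/P}\}$ gives GT-SAGA the complexity $O(P+Q/\delta+Q\sqrt{P/\delta})$.

## 4 Worst-case examples

Fix $m\ge2$, $P\ge1$, $\delta\in(0,1]$, and $L\ge3\mu$, and take $W=\sigma I_m+\delta\mathbf 1\mathbf 1^{\mathrm T}/m$. Let $\alpha>0$ and $\beta\in[0,1)$ be arbitrary. In this section, $\rho\in(0,1)$ is any *guaranteed rate*. This means that

$$\mathbb E\|x_k-\mathbf 1\otimes x^*\|^2=O((1-\rho)^k)$$

for all $x_{-1},x_0$ and all problems with $n\le3$ and $p_i\le P$ that satisfy Assumptions 1 and 2. The implied constant may depend on everything except $k$.

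**Theorem 2** Every guaranteed rate satisfies

$$\frac1\rho\gtrsim P+\frac1\delta+\frac1\gamma+\frac{Q\sqrt\gamma}\delta+\frac Q{\sqrt\delta}+QP\sqrt{\frac{\min\{\gamma,\nu\}}m}.\tag{19}$$

In particular,

$$\frac1\rho\gtrsim P+\frac1\delta+\frac Q{\sqrt\delta}+\Big(\frac{P^2Q^2}m\Big)^{1/3}\quad\text{for all }\beta,\qquad \frac1\rho\gtrsim P+\frac Q\delta+Q\sqrt{\frac Pm}\quad\text{for }\beta\le\frac12.\tag{20}$$

Inequality (19) is the combination of Lemmas 7–10 below. The first bound in (20) follows from $1/t+QP\sqrt{t/m}\ge(P^2Q^2/m)^{1/3}$ with $t=\min\{\gamma,\nu\}$. The second is immediate.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta_i=e^{2\pi\mathrm ji/m}$. Then $\sum_i\zeta_i=0$ and $W\zeta=\sigma\zeta$. Define

$$A_0(z)=(z-1)(z-\beta),\qquad A(z)=A_0(z)+az,\qquad B(z)=A_0(z)+\delta z.$$

When all $p_i=1$, the algorithm is deterministic. Adding linear functions with zero sum to the $f_i$ changes neither $f$ nor the gradient differences in (2), and it gives $y_0^\perp$ any desired value. With this freedom, substitution in (2) gives two rules for $z\ne0$:

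- A mode $x_k^i=Xz^k$ with $\alpha g_k^i=Gz^k$ solves (2) if
$$A_0(z)X+zG=0.\tag{21}$$
- A mode $x_k^i=\zeta_iXz^k$ with $\alpha g_k^i=\zeta_iGz^k$ solves (2), with $\alpha y_k^i=-\zeta_iXB(z)z^{k-1}$, if
$$(z-\sigma)B(z)X+z(z-1)G=0.\tag{22}$$

Since (2) is linear in $(x,y,g)$, such modes can be added.

### 4.1 Distributed quadratic problems

**Lemma 7** We have $\rho\le\gamma$, $\rho\le2\delta$, $\rho\le\nu$, and $a\ge\rho\gamma/4$.

**Proof** Take $p_i=1$ and $f_i=\mu|x|^2/2$ on $\mathbb C$. By (21) and (22), every root of $A$ or of $(z-\sigma)B(z)+az(z-1)$ satisfies $|z|^2\le1-\rho$.

The roots of $A$ have product $\beta$, so $\rho\le\gamma$. The second polynomial is nonpositive at $\sigma$ and positive at $1$, so $\rho\le1-\sigma^2\le2\delta$. Since $1-\rho/2>\sqrt{1-\rho}$, we have $A(1-\rho/2)>0$. Hence $a\ge\frac\rho2(\gamma-\frac\rho2)\ge\rho\gamma/4$.

For $\rho\le\nu$, we may assume $P\ge2$. Take $n=1$, $p_i=P$, $f_i^h=\mu x^2/2$, and $x_{-1}=x_0=\mathbf 1$. Here $e_k=0$, so (5) and (6) give $\mathbb E\|\xi_k\|^2=O((1-\rho)^k)$. Also,
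$$\mathbb E_k|\xi_k^1|^2\ge(a/P)^2(v_k^{1,1}-v_k^{1,2})^2.$$
With probability $\nu q^{k-1}$, node 1 draws index 2 at time $k-1$ and has never drawn index 1. On this event, $v_k^{1,1}-v_k^{1,2}=1-x_{k-1}^1$. Since $1\le2(1-x)^2+2x^2$, we obtain $\nu q^{k-1}=O((1-\rho)^k)$, and thus $\rho\le\nu$. ∎

**Lemma 8** With $t=\min\{\gamma,\delta\}$,

$$Q^2\lesssim\Big(\frac\gamma a+\frac1t\Big)\Big(\frac{\delta^2}a+t\Big).\tag{23}$$

Consequently, $1/\rho\gtrsim Q\sqrt\gamma/\delta$.

**Proof** Let $\dagger$ denote complex conjugation. On $\mathbb C$, take $p_i=1$ and
$$f_i(x)=\frac\mu2|x|^2+\frac L4\operatorname{Re}(\zeta_i^\dagger x^2),\qquad\nabla f_i(x)=\mu x+\frac L2\zeta_ix^\dagger.$$
These functions are $L$-smooth, and their average is $\mu|x|^2/2$. By (21) and (22), there is a nonzero solution $x_k^i=(X+\zeta_iY)z^k$ with real $X,Y$ whenever $z\neq0$ is a real root of the monic polynomial

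$$A(z)\big[(z-\sigma)B(z)+az(z-1)\big]-\tfrac14b^2z^2(z-1).$$

No such root exceeds one, so the polynomial is positive at $z=1+t$. There $A\le2(t\gamma+a)$, $B\le4\delta$, and $z-\sigma\le2\delta$. Hence $b^2t\lesssim(t\gamma+a)(\delta^2+at)$, which is (23). By Lemma 7, the two factors in (23) are $O(1/\rho)$ and $O(\delta^2/(\gamma\rho))$. ∎

### 4.2 A resonant nonquadratic problem

In the next example, the descent of the average drives the disagreement at its resonant frequency. The energy lost to this oscillation slows the descent, much as in the Prandtl–Tomlinson model of friction. Rotating trajectories were used against the centralized heavy-ball method by Goujaud et al. (2025), and decaying spirals by Hernanz (2026).

**Lemma 9** We have $1/\rho\gtrsim Q/\sqrt\delta$.

**Proof** For $\gamma\ge\delta$, this follows from Lemma 8. If $\gamma<\delta$ and $a\ge\gamma\sqrt\delta$, then (23) gives $Q^2\lesssim\delta/\gamma^2\le\delta/\rho^2$. We may therefore assume that $\gamma<\delta$ and $a<\gamma\sqrt\delta$.

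*Parameters.* Put $t=\rho/8$ and $r=1-t$. By Lemma 7, $A(r)=ar-t(\gamma-t)$ lies in $(0,ar]$. Moreover,
$$r+\beta/r-\sigma-\beta=\delta-t(\gamma-t)/r\in[7\delta/8,\delta],\qquad 7/8\le r+\beta/r\le2.$$
Choose $\omega\in(0,\pi/2]$ with $(r+\beta/r)\cos\omega=\sigma+\beta$, and set $z=re^{\mathrm j\omega}$. Then $\omega\asymp\sqrt\delta$ and $|1-z|^2\ge2r(1-\cos\omega)\ge3\delta/4$. Since $r^2-\beta\in[3\gamma/4,\gamma]$,
$$B(z)/z=\mathrm j\Gamma,\qquad\Gamma=(r-\beta/r)\sin\omega\asymp\gamma\sqrt\delta.$$
Define
$$Z=a+\frac{(z-\sigma)B(z)}{z(z-1)}=a+\mathrm j\Gamma\Big(1-\frac\delta{1-z}\Big).$$
We have $\operatorname{Im}\frac1{1-z}\ge0$ and
$$\operatorname{Re}\frac\delta{1-z}=\frac\delta2+\frac{\delta(1-r^2)}{2|1-z|^2}\le\frac12+\frac{4t}3\le\frac23.$$
Thus $\operatorname{Re}Z\ge0$, $\operatorname{Im}Z\ge\Gamma/3$, and $|Z|\lesssim\gamma\sqrt\delta$.

Let $\kappa=\omega/\ln(1/r)$, so that $\kappa\asymp\sqrt\delta/\rho\ge1$. Define $\ell>0$ by

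$$\ell^2\operatorname{Re}\big((1-\mathrm j\kappa)Z\big)=A(r)/r.\tag{24}$$

The real part is at least $\kappa\Gamma/3$, so $\ell^2\lesssim a/(\kappa\gamma\sqrt\delta)$.

*Costs.* Fix a smooth compactly supported function $\chi:\mathbb C\to\mathbb R$ that equals one near the unit circle. Take $p_i=1$, and for $(\tau,w)\in\mathbb R\times\mathbb C$ define

$$\alpha f_i(\tau,w)=\frac a2(\tau^2+|w|^2)-\ell\tau\,\chi\Big(\frac w{\ell\tau}\Big)\operatorname{Re}\big(w^\dagger\zeta_iZe^{-\mathrm j\kappa\ln\tau}\big),$$

where the last term is zero for $\tau\le0$. These last terms sum to zero over $i$, so Assumption 1 holds.

Each last term has the form $\ell^2|Z|\tau^2\,\Theta_i(w/(\ell\tau),\kappa\ln\tau)$. Here $\Theta_i$ has fixed compact support in its first argument, and its derivatives up to order two are bounded by absolute constants. The term is smooth away from the origin and continuously differentiable at the origin. A derivative in $w$ costs a factor $O(1/(\ell\tau))$, and a derivative in $\tau$ costs $O(\kappa/\tau)$. Its Hessian therefore has norm

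$$\lesssim|Z|(1+\ell\kappa)^2\lesssim\gamma\sqrt\delta+a\kappa\lesssim a\sqrt\delta/\rho,$$

where the last step uses $\gamma\le4a/\rho$. Hence each $f_i$ is $L'$-smooth with $L'\lesssim\mu\sqrt\delta/\rho$.

*Trajectory.* At the points $\tau_k^i=r^k$, $w_k^i=\ell\zeta_iz^k$, the cutoff is locally equal to one and $e^{-\mathrm j\kappa\ln\tau_k^i}=e^{\mathrm j\omega k}$. Using (24), we find
$$\alpha\,\partial_\tau f_i=\big(a-A(r)/r\big)r^k,\qquad \alpha\nabla_wf_i=\ell\zeta_i(a-Z)z^k.$$
The first coordinate satisfies (21) with ratio $r$, and the second satisfies (22). So these points form a trajectory of the algorithm. Since $r^2>1-\rho$, it decays more slowly than the guaranteed rate allows. The problem must then violate Assumption 2, which means $L<L'$. Hence $Q\lesssim\sqrt\delta/\rho$. ∎

### 4.3 A quadratic finite sum

**Lemma 10** With $t=\min\{\gamma,\nu\}$, we have $1/\rho\gtrsim QP\sqrt{t/m}$.

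**Proof** For $P\le2$, use Lemma 9. Otherwise, let $l=\lfloor P/3\rfloor\ge P/5$. Give each node $P$ scalar components $c_hx^2/2$. The first $l$ have $c_h=L$, the next $l$ have $c_h=\mu P/l-L$, and the rest have $c_h=0$. Then $|c_h|\le L$ and $f_i=\mu x^2/2$. Start from $x_{-1}=x_0=\mathbf 1$.

Here $e_k=0$, so (5), (6), and the guaranteed rate imply that $S=\sum_{k\ge0}\mathbb E\|\xi_k\|^2$ is finite. The variance of a uniform draw from $u_1,\dots,u_P$ is $P^{-2}\sum_{h<h'}(u_h-u_{h'})^2$. At least $P/3$ components vanish, so

$$\mathbb E_k|\xi_k^i|^2\ge\frac{b^2}{15}\cdot\frac1l\sum_{h\le l}(x_k^i-v_k^{i,h})^2.\tag{25}$$

Define $\hat x_0^i=1$ and $\hat x_{k+1}^i=q\hat x_k^i+\nu x_k^i$. Suppressing $i$ and $h$, we have
$$v_{k+1}-\hat x_{k+1}=q(v_k-\hat x_k)+(\mathbb 1_{\{h\text{ is drawn at time }k\}}-\nu)(x_k-v_k).$$
The last term is a martingale difference with conditional variance $\nu q(x_k-v_k)^2$. Since $\nu q\le1-q^2$, this gives $\sum_k\mathbb E(v_k-\hat x_k)^2\le\sum_k\mathbb E(x_k-v_k)^2$. Hence $\sum_k\mathbb E(x_k-\hat x_k)^2\le4\sum_k\mathbb E(x_k-v_k)^2$.

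Let $d_k=\frac1m\sum_i(x_k^i-\hat x_k^i)$. By (25) and Jensen's inequality, $S\ge\frac{b^2}{60}\sum_k\mathbb Ed_k^2$. By (5), the sequence $d_k-\mathbb Ed_k$ is the output of the stable filter
$$\Phi(z)=-\frac{z(z-1)}{(z-q)A(z)}$$
applied to $\bar\xi$. Also, $\mathbb Ed_1=-a$. Orthogonality of the $\bar\xi_k$ now yields
$$S\ge\frac{b^2}{60}\Big(a^2+\frac{\Lambda S}m\Big),\qquad \Lambda=\frac1{2\pi}\int_{-\pi}^\pi|\Phi(e^{\mathrm j\omega})|^2\,\mathrm d\omega.$$
Thus $S>0$ and $b^2\Lambda\le60m$.

The arcs of the unit circle on which $t/2\le|z-1|\le t$ have total length at least $t$. On these arcs, $|z-q|\le2\nu$ and, by Lemma 7, $|A(z)|\le2t\gamma+a\lesssim at/\rho$. Therefore $\Lambda\gtrsim t\rho^2P^2/a^2$, which gives $Q^2P^2t\rho^2\lesssim m$. ∎

**Remark 3** Corollary 1 and (20) answer the question of Sun et al. (2021) in the worst-case sense. For fixed $P$ and $Q\ge\delta^{-1/2}$, momentum improves on optimally tuned GT-SAGA by a factor $\Omega(\delta^{-1/2})$. For fixed $m,\delta$ and $Q\ge P^2$, the factor is $\Omega(\sqrt P)$. Neither gain is possible with $\beta\le1/2$. The examples in Lemmas 8–10 use nonconvex components, as Assumptions 1 and 2 permit.

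**Remark 4** In some regimes, $T$ also improves the gradient bounds of methods with periodic full gradients. For example, take $\delta$ fixed, $Q=P^{3/4}$, and $m\asymp P^{1/4}$. Then $T=O(P^{13/12})$, whereas the bound of Liu and Low (2024) is of order $P^{9/8}$. The bound $mP+Q\sqrt{mP}$ of PAGE (Li Z et al., 2021), divided evenly among the nodes, is also of order $P^{9/8}$. For very large $Q$, the $\sqrt Q$ methods of Section 1.1 remain faster, and Theorem 2 shows that no choice of $(\alpha,\beta)$ in (2) can change this.

## 5 Conclusions

Heavy-ball momentum accelerates GT-SAGA by polynomial factors in both the spectral gap and the local sample size. For every fixed number $m\ge2$ of nodes, the best worst-case complexity over constant step-sizes and momenta is $\Theta(P+1/\delta+Q/\sqrt\delta+(PQ)^{2/3})$. When $m$ grows, our upper and lower bounds still agree unless the term $(P^2Q^4/\delta)^{1/5}$ dominates. Whether that term is necessary remains open.
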